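\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\Glo}{\underline{\Gamma}}
\newcommand{\Ghi}{\overline{\Gamma}}
\newcommand{\wlo}{\omega_{\mathrm{low}}}
\newcommand{\whi}{\omega_{\mathrm{high}}}

\title{How Much Must Be Detached? A Sharp Threshold for Covariance-Based Entropy Control in Reinforcement Learning}
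\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clip-Cov counters entropy collapse in reinforcement learning for language models by detaching the gradients of a few high-covariance tokens. We determine how much detachment is needed to prevent collapse permanently. The setting is sampled group-relative policy gradient with a tabular softmax policy and a small constant step size $\eta$, on an arbitrary binary-reward task whose best responses fail with positive probability. With mean-centered advantages, suppose that each token whose covariance exceeds a positive cutoff is detached with a small probability $r$. If $r\ge(1+\epsilon)\eta$, then almost surely the reward converges to its optimum and every optimal response keeps a positive long-run frequency. If $r\le(1-\epsilon)\eta$, the time-averaged entropy vanishes at every prefix with exactly two optimal next tokens. The critical value does not depend on the vocabulary, the response length, the group size or the noise level. A zero cutoff halves it, and no detachment rule does better. For a proportional variant, the critical value is $\eta$ at every prefix with several optimal tokens, and above it the long-run law of the policy tends to an explicit Dirichlet distribution as $\eta\to0$. All results concern the discrete-time sampled algorithm.
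\end{abstract}

\section{Introduction}
\label{sec:intro}
When a language model is trained by reinforcement learning (RL) against a verifier, its entropy usually falls until little variety is left in its responses. Cui et al.~\cite{cui} traced the fall to the covariance between log-probabilities and advantages. Their Clip-Cov method drops the gradients of randomly chosen high-covariance tokens, and it keeps entropy high at clip ratios as small as $2\times10^{-4}$.

Lei and Baehr~\cite{lei} set out to explain why so sparse an intervention can outperform an entropy bonus. They compute the first-order entropy change of each method and argue that covariance-based control is asymptotically unbiased if it is annealed away. This leaves the main promise of the method unproved. Can a fixed, very small amount of detachment preserve entropy forever while the reward still reaches its optimum? If so, how small can it be, and is covariance the right way to choose the tokens?

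A first-order formula cannot settle these questions. Once the inferior responses have been suppressed, the remaining ones have zero expected advantage, so the covariance term of the policy gradient vanishes. The policy is then moved by sampling noise, whose effect is of order $\eta^2$ per step, and by detachment, whose effect is of order $\eta r$. We find which of the two prevails. For mean-centered advantages, this paper:
\begin{enumerate}
\item Proves that Clip-Cov without an upper covariance cutoff attains the optimal reward and retains every optimal response once $r$ exceeds $\eta$ by any fixed factor. This holds for every task and initial policy, and the constant is best possible.
\item Proves that no detachment rule, even one that knows the task and the history, can give this guarantee with per-token probabilities below $\eta/2$. Selecting all tokens of positive covariance attains that limit.
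\item Identifies the long-run policy above the threshold for a proportional version of Clip-Cov. At a prefix with $m$ optimal tokens, its law tends to the symmetric Dirichlet distribution with parameter $2(r/\eta-1)/m$.
\item Shows that two hypotheses are necessary. Entropy can collapse at any ratio $r/\eta$ if the upper cutoff of the original method is kept, or if the best responses never fail.
\end{enumerate}
As in \cite{lei,cui}, the policy is tabular. The statements require $\eta$ and $r$ to lie below a constant that depends on the task.

\subsection*{Paper Organization}
Earlier work is discussed in Section~\ref{sec:related}, and the model is fixed in Section~\ref{sec:prelim}. Section~\ref{sec:found} gives two basic lemmas, and Section~\ref{sec:threshold} states the main theorems. Section~\ref{sec:compare} applies them to particular rules. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss their scope and conclude. The Appendix contains the proofs.

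\section{Related Work}
\label{sec:related}

\subsection{Token-Level Entropy Control}
The covariance formula used in \cite{cui,lei} has been refined, and extended to ratio clipping, in \cite{park,wang,petrenko}. Luo et al.~\cite{luo} show, under distributional assumptions, that a token reweighting of order $1/T$ can reverse the sign of the entropy change in a batch of length-$T$ responses. These results describe a single update or a single round of updates. Ours describe the whole trajectory.

\subsection{Diversity Loss from Sampling}
The observation that finite batches erode diversity among equally good responses is not new \cite{luyten,rad,lochab}. In particular, \cite{luyten,rad} model the effect by a diffusion on the simplex, in analogy with genetic drift. Dirichlet laws are classical in that analogy, as equilibria of mutation and drift \cite{ewens}. There, any positive mutation rate maintains diversity. Detachment behaves differently, because it acts on the logit of a rare token at a rate proportional to that token's probability. This is the source of the threshold.

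\subsection{Stochastic Softmax Policy Gradient}
With a constant step size, the gradient bandit converges almost surely to the optimal reward \cite{mei23,mei24}. Robertson et al.~\cite{robertson} allow tied rewards and finite horizons, and show that every action is sampled infinitely often. Our Lemma~\ref{lem:elim} is a small-step analogue that tolerates detachment. Baudry et al.~\cite{baudry} find a sharp step-size threshold for the regret of two-armed bandits, using exponential functions of the logits. Lattimore~\cite{lattimore} studies a diffusion approximation with more arms, and uses both the conservation of the logit sum and the bounded drift of $e^{-z_a}$. We use the same ingredients. Those works bound the reward or the regret, whereas our subject is the division of probability among optimal responses.

\subsection{Stochastic Persistence}
We follow mathematical ecology \cite{schreiber,hening} in examining occupation measures one face of the simplex at a time. The criteria of that theory rest on the sign of the average logarithmic growth rate of a rare species. For a rare token that rate is zero, so different test functions are needed.

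\section{Preliminaries and Notation}
\label{sec:prelim}

\subsection{Reinforcement Learning Formulation}
Different prompts have disjoint parameters in a tabular policy, so we fix one prompt. A response is a string $\by\in\Acal^T$ over a vocabulary of size $K\ge2$. A \emph{task} is an arbitrary function $p:\Acal^T\to[0,1]$. Response $\by$ receives reward $1$ with probability $p(\by)$ and reward $0$ otherwise. Put $p^*=\max_{\by}p(\by)$.

\begin{assumption}[Residual Outcome Noise]
\label{ass:noise}
$0<p^*<1$.
\end{assumption}

The assumption is in force everywhere except in Proposition~\ref{prop:exact}. It holds, for example, if the verifier rejects correct answers with an arbitrarily small positive probability.

A response is \emph{optimal} if $p(\by)=p^*$, and a prefix is optimal if it extends to an optimal response. For an optimal prefix $s$ of length less than $T$, let $S(s)$ be the set of tokens $a$ for which $sa$ is optimal, and let $m(s)=|S(s)|$.

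\subsection{Softmax Policy and Entropy}
At step $n$ the policy is
\begin{align}
\pi_n(a|s)=\frac{e^{z_{s,a}}}{Z_s},\qquad Z_s=\sum_{a'\in\Acal}e^{z_{s,a'}}.
\end{align}
The initial logits are arbitrary real numbers. We write $d_n(s)$ for the probability that a response begins with $s$, $V_n(s)$ for its expected reward given that it does, and $J_n$ for the overall expected reward. The response entropy is $\Hcal(\pi_n)=\sum_s d_n(s)\Hcal(\pi_n(\cdot|s))$.

\subsection{Group Policy Gradient with Detachment}
Each step draws $N\ge2$ independent responses $\by_1,\dots,\by_N$ with independent rewards $R_1,\dots,R_N$, whose mean is $\bar R$. The advantages are
\begin{align}
\hat A_i=w(\bar R)(R_i-\bar R),
\end{align}
where $w$ is a fixed positive function. Mean-centered advantages \cite{liu} correspond to $w\equiv1$. GRPO \cite{shao} corresponds to $w(x)=(x(1-x))^{-1/2}$ for $0<x<1$. The update is
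\begin{align}
\Delta z_{s,a}=\eta\sum_{i:\ \by_i\text{ begins with }s}M_{i,s}\,\hat A_i\,\bigl(\one\{a_{i,s}=a\}-\pi_n(a|s)\bigr).
\label{eq:update}
\end{align}
Here $a_{i,s}$ is the token that follows $s$ in $\by_i$, and $M_{i,s}\in\{0,1\}$ is zero when that token is detached. Thus $\eta$ is the step size per sampled token. The update conserves $\sum_a z_{s,a}$, which we normalize to zero. In particular $Z_s\ge1$.

\begin{definition}[Detachment Rules]
A \emph{rule with ratio $r$} is any way of drawing the masks such that, given the past and the current responses and rewards, each token is detached with probability at most $r$. The rule has \emph{selector} $\delta$, a function with values in $[0,1]$, if this probability equals $r\,\delta(\pi_n(\cdot|s),a_{i,s},\hat A_i)$.
\end{definition}

For $0\le\wlo<\whi\le\infty$, the \emph{Clip-Cov selector} is
\begin{align}
\delta(\pi,a,A)=\one\bigl\{\wlo<(\log\pi_a+\Hcal(\pi))\,A\le\whi\bigr\}.
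\label{eq:clipcov}
\end{align}
The log-probability is centered at each prefix, as in \cite{lei}, and is multiplied by the sampled advantage, as in \cite{cui}. Those papers detach a fixed quota of eligible tokens from each batch, whereas we fix the probability for each eligible token. We also study the \emph{proportional selector}
\begin{align}
\delta(\pi,a,A)=\bigl[(\pi_a-\|\pi\|_2^2)\operatorname{sign}A\bigr]_+,
\label{eq:prop}
\end{align}
which uses the centered probability in place of the centered log-probability.

\subsection{Long-Run Averages}
Let $D_n(s)=\sum_{k<n}d_k(s)$. The \emph{occupation measure} $\nu_n^s$ on the simplex over $\Acal$ is defined by
\begin{align}
\nu_n^s(f)=\frac1{D_n(s)}\sum_{k<n}d_k(s)\,f\bigl(\pi_k(\cdot|s)\bigr).
\end{align}
It describes the next-token distribution at a typical visit to $s$. Note that $D_n(sa)=D_n(s)\,\nu_n^s(\pi_a)$, and that
\begin{align}
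\frac1n\sum_{k<n}\Hcal(\pi_k)=\sum_s\frac{D_n(s)}n\,\nu_n^s(\Hcal).
\label{eq:chain}
\end{align}

\section{Foundations of Sampled Entropy Dynamics}
\label{sec:found}

\subsection{The Critical Ratio and the Implicit Bonus}
Let $\E^*$ denote expectation when the $N$ rewards are independent Bernoulli$(p^*)$ variables.

\begin{definition}[Critical Ratio and Implicit Bonus]
Put $\sigma^2=\E^*\hat A_1^2$ and $\mu=\E^*(\hat A_1)_+=\E^*(-\hat A_1)_+$. Define
\begin{align}
r_c=\frac{\sigma^2}{\mu}\,\eta,\qquad \kappa=\frac r{r_c},\qquad
h_a(\pi)=-\frac1\mu\,\E^*\bigl[\hat A_1\,\delta(\pi,a,\hat A_1)\bigr]\in[-1,1].
\end{align}
\end{definition}

\begin{remark}
For $w\equiv1$, both $\sum_i\hat A_i^2$ and $\sum_i(\hat A_i)_+$ equal $N\bar R(1-\bar R)$. Hence $r_c=\eta$ exactly. For GRPO, $r_c=\eta/\E^*[\sqrt{\bar R(1-\bar R)}\mid0<\bar R<1]$.
\end{remark}

\subsection{Moments of One Update}
Fix an optimal prefix $s$, and drop $s$ and $n$ from the notation where possible. Let $\E_n$ denote expectation given the history before step $n$. Write $\langle h\rangle=\sum_a\pi_ah_a$ and
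\begin{gather*}
u_a=e^{-z_a},\qquad F=\operatorname{diag}(\pi)-\pi\pi^\top,\qquad \tau=N\sigma^2\eta^2d,\qquad \bar r=\eta+r,\\
e_n=(p^*-J_n)+\max_{a\in S}\bigl(p^*-V_n(sa)\bigr)+\pi(S^c).
\end{gather*}
Then $u_a\pi_a=1/Z$ for every $a$, and $\prod_au_a=1$. Step $n$ is called \emph{settled} if $e_n\le\eta^2$. Throughout, the positive constants $c,C$ and those implicit in $O(\cdot)$ do not depend on $\eta$, $r$, $n$ or the initial logits.

\begin{lemma}[One-Step Moments]
\label{lem:moments}
Let $\eta\le1$.

(a) For every token $a$,
\begin{align}
|\Delta z_a|\le C\eta,\qquad \E_n|\Delta z_a|\le C\eta d\pi_a,\qquad \E_n\Delta z_a=N\eta d\,\pi_a(q_a-\langle q\rangle).
\label{eq:basic}
\end{align}
Here $q_a=q^{(0)}+q^{(1)}V_n(sa)+O(r)$, where $|q^{(0)}|\le C$ and $c\le q^{(1)}\le C$ do not depend on $a$.

(b) At a settled step there is a random vector $\xi$ with $|\xi_a|\le C\eta$ and $\E_n\xi\xi^\top=\tau F$ such that, for all $a\in S$,
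\begin{align}
\E_n|\Delta z_a-\xi_a|&\le C\bar r\,\eta d\pi_a,\label{eq:couple}\\
\E_n\Delta z_a&=\tau\pi_a\bigl[\kappa(h_a-\langle h\rangle)+O(\bar r)\bigr],\label{eq:dz}\\
\E_n\Delta u_a&=\frac\tau Z\Bigl[\frac{1-\pi_a}2-\kappa(h_a-\langle h\rangle)+O(\bar r)\Bigr].\label{eq:du}
\end{align}
For a rule without a selector, the same holds with some $h\in[-1,1]^K$ determined by the history.
\end{lemma}
\begin{proof}
Deferred to Appendix~\ref{app:moments}.
\end{proof}

The prefactor $\tau/Z$ in \eqref{eq:du} is the same for every token, so the policy-dependent mean $\langle h\rangle$ cancels from the drift of $u_b-u_a$. The test functions in the Appendix are built on this cancellation.

\subsection{Elimination of Suboptimal Tokens}
\begin{lemma}[Elimination]
\label{lem:elim}
There is $r_0>0$ such that the following holds almost surely, for any rule with $\eta,r\le r_0$. We have $J_n\to p^*$. At every optimal prefix, $D_n\to\infty$ and $e_n\to0$. Moreover, each token $b\notin S$ satisfies $z_b\to-\infty$ and
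\begin{align}
\E_n\Delta z_b\le-c\eta d\pi_b\quad\text{for all large }n.
\label{eq:dead}
\end{align}
\end{lemma}
\begin{proof}
Deferred to Appendix~\ref{app:elim}.
\end{proof}

\section{The Threshold for Entropy Collapse}
\label{sec:threshold}

\subsection{Restoring Strength}
A single quantity governs both sides of the transition. It compares the bonus of a rare token with the bonuses of a set of tokens that carries almost all the probability.

\begin{definition}[Restoring Strength]
Fix a selector and $\epsilon\in(0,1/K)$. For a distribution $\pi$ of full support, a set $I\subset\Acal$ with $\pi(I)\ge1-\epsilon$, and a token $b\notin I$, put
\begin{align}
\Gamma(\pi,I,b)=\sum_{a\in I}\bigl(h_b(\pi)-h_a(\pi)\bigr).
\end{align}
Let $\Glo$ be the infimum over all such triples. For $m\ge2$, let $\Ghi_m$ be the supremum over those with $|I|<m$.
\end{definition}

\subsection{Persistence Above the Threshold}
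\begin{theorem}[Optimal Reward with Permanent Diversity]
\label{thm:persist}
Fix the task, $N$, $w$, a selector and $\epsilon$. There are $r_0,\zeta,C>0$ with the following property. If $\eta,r\le r_0$ and
\begin{align}
r\,\Glo\ge(1+\epsilon)\,r_c,
\end{align}
then for every initial policy, almost surely, $J_n\to p^*$ and
\begin{align}
\limsup_{n\to\infty}\nu_n^s\bigl(\pi_a^{-\zeta}\bigr)\le C\qquad\text{for every optimal prefix $s$ and every }a\in S(s).
\label{eq:persist}
\end{align}
Consequently every optimal response satisfies
\begin{align}
\liminf_{n\to\infty}\frac1n\sum_{k<n}\pi_k(\by)\ge C^{-T/\zeta}.
\label{eq:freq}
\end{align}
If there are at least two optimal responses, then $\liminf_n\frac1n\sum_{k<n}\Hcal(\pi_k)>0$.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:persist}.
\end{proof}

The bounds do not deteriorate as $\eta$ and $r$ tend to zero. An arbitrarily sparse intervention therefore preserves a fixed amount of diversity, with no annealing and no loss of limiting reward.

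\subsection{Collapse Below the Threshold}
\begin{theorem}[Collapse]
\label{thm:collapse}
Fix the task, $N$, $w$ and $\epsilon$. There is $r_0>0$ with the following property. Let $\eta,r\le r_0$, and let $s$ be an optimal prefix with $m=m(s)\ge2$. Suppose that either
\begin{enumerate}
\item the rule has a selector and $r\,\Ghi_m\le(1-\epsilon)r_c$, or
\item the rule is arbitrary and $2(m-1)\,r\le(1-\epsilon)r_c$.
\end{enumerate}
Then for every initial policy, $\nu_n^s(\Hcal)\to0$ almost surely. If the hypothesis holds at all such prefixes, then $\frac1n\sum_{k<n}\Hcal(\pi_k)\to0$ almost surely.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:collapse}.
\end{proof}

\begin{remark}
A heuristic explains the constant. Take two tied tokens with a large logit gap $x$, and Clip-Cov with $\wlo>0$ and $\whi=\infty$. The gap changes appreciably only when the rare token is sampled, which takes of order $e^x$ steps. Each change has mean $-2\eta r\mu$ and variance about $4\eta^2\sigma^2$. Such a walk reaches height $x$ with probability about $e^{-\kappa x}$, so the time spent there is proportional to $e^{(1-\kappa)x}$. This is integrable exactly when $\kappa>1$. The proofs must also handle many tokens on different time scales, and the continuing pressure from suboptimal tokens.
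\end{remark}

\subsection{The Long-Run Law}
For the proportional selector the two criteria meet at every prefix, and the surviving diversity can be computed.

\begin{theorem}[Dirichlet Law]
\label{thm:dirichlet}
Use the selector \eqref{eq:prop} with $r=\kappa r_c$, where $\kappa$ is fixed.
\begin{enumerate}
\item If $\kappa<1$ and $\eta$ is small enough, then $\frac1n\sum_{k<n}\Hcal(\pi_k)\to0$ almost surely.
\item If $\kappa>1$ and $\eta$ is small enough, the conclusions of Theorem~\ref{thm:persist} hold. Moreover, for an optimal prefix $s$, let $\mathrm{Dir}_s$ be the symmetric Dirichlet law on the simplex over $S(s)$ with parameter
\begin{align}
\vartheta=\frac{2(\kappa-1)}{m(s)}.
\end{align}
For every continuous $f$, the quantity $\limsup_n|\nu_n^s(f)-\mathrm{Dir}_s(f)|$ is almost surely bounded by a deterministic number that tends to zero with $\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
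Deferred to Appendix~\ref{app:dirichlet}.
\end{proof}

Let $\psi$ be the digamma function. By the standard formula for the mean entropy of a Dirichlet vector, the long-run entropy at $s$ tends, as $\eta\to0$, to
\begin{align}
\begin{cases}
0,&\kappa<1,\\
\psi(2\kappa-1)-\psi\bigl(1+2(\kappa-1)/m(s)\bigr),&\kappa>1.
\end{cases}
\label{eq:curve}
\end{align}
This curve leaves zero linearly at $\kappa=1$. As $\kappa\to\infty$ it approaches $\log m(s)$, the largest entropy at $s$ that is compatible with optimal reward.

\section{Comparative Theoretical Analysis}
\label{sec:compare}

\subsection{Clip-Cov and Arbitrary Detachment Rules}
Call an optimal prefix a \emph{fork} if $m(s)=2$. We say that entropy \emph{collapses} at $s$ if $\nu_n^s(\Hcal)\to0$ almost surely.

\begin{corollary}[Critical Ratios]
\label{cor:clipcov}
Fix the task, $N$, $w$, the cutoffs and $\epsilon>0$. For all sufficiently small $\eta$ and $r$:
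\begin{enumerate}
\item For Clip-Cov with $\wlo>0$ and $\whi=\infty$, the conclusions of Theorem~\ref{thm:persist} hold if $r\ge(1+\epsilon)r_c$. Entropy collapses at every fork if $r\le(1-\epsilon)r_c$.
\item For Clip-Cov with $\wlo=0$ and $\whi=\infty$, the same is true with $r_c/2$ in place of $r_c$.
\item Under any rule with $r\le(1-\epsilon)r_c/2$, entropy collapses at every fork.
\item For Clip-Cov with $0<\wlo<\whi<\infty$, entropy collapses at every fork, whatever the value of $r/r_c$.
\end{enumerate}
\end{corollary}
\begin{proof}
Deferred to Appendix~\ref{app:clipcov}.
\end{proof}

Items 2 and 3 give a precise sense in which covariance is the right statistic. Its sign alone prevents collapse on all tasks at the smallest possible per-token probability, and knowledge of the task or the history cannot lower that probability.

\subsection{Noisy and Exact Verifiers}
Detachment can steer only the updates that occur. If optimal responses always succeed, almost all advantages eventually vanish, and persistence can fail.

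\begin{proposition}[Necessity of Outcome Noise]
\label{prop:exact}
Let $T=1$, $\Acal=\{1,2,3\}$ and $p=(1,1,0)$. For every $\eta\le1$ and every rule with $r\le1/2$,
\begin{align}
\Pr\bigl(\pi_n(1)\to1\bigr)\ge1-C\,\frac{\pi_0(2)}{\pi_0(1)},
\end{align}
where $C$ depends only on $N$ and $w$.
\end{proposition}
\begin{proof}
Deferred to Appendix~\ref{app:exact}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Scope of the Results}
The theorems concern time averages and give no bound on when the limiting regime begins. In particular, the collapse caused by a finite $\whi$ may be very slow, so it does not conflict with the experiments in \cite{cui}. We do not treat the critical ratio itself. When $m(s)\ge3$, our bounds match for the proportional selector, but for \eqref{eq:clipcov} they leave a factor of at most $2(m(s)-1)$. Shared parameters, adaptive optimizers and repeated updates on one batch lie outside the model. So does KL-Cov, whose penalty in the form studied in \cite{lei} has zero gradient at an on-policy step.

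\subsection{Guidelines for Practice}
The analysis suggests three adjustments, which we have not tested on language models.
\begin{enumerate}
\item \textbf{Scale the clip ratio with the step size.} The relevant parameter is $r/r_c$. For the proportional selector, \eqref{eq:curve} converts an entropy target into a value of this parameter.
\item \textbf{Remove the upper cutoff.} It withdraws protection from the rarest tokens, which are the ones that decide the long-run behavior.
\item \textbf{Keep some outcome noise.} Replacing each reward by zero with a small fixed probability leaves the optimal responses unchanged and ensures that $p^*<1$.
\end{enumerate}

\section{Conclusion}
\label{sec:conclusion}
In the tabular model with residual outcome noise, optimal reward does not require entropy collapse. Clip-Cov without an upper cutoff retains all optimal responses once its detachment probability exceeds an explicit multiple of the step size. The multiple is sharp, and selection by the sign of the covariance achieves the best value available to any detachment rule. It remains open how long the limiting regime takes to appear, and what replaces $r_c$ when parameters are shared.

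\appendix[Proofs]
In each proof, $\bar r=\eta+r$ is assumed small in terms of the constants that appear, except in Lemma~\ref{lem:moments} and Proposition~\ref{prop:exact}. For a set $I$ of tokens, $\bar z_I$ and $\bar h_I$ denote unweighted means over $I$. Logits move by bounded amounts, so all variables at a fixed step are integrable. We use two standard results.

\emph{(T1) Robbins--Siegmund theorem \cite{robbins}.} Let $W_n,a_n,b_n\ge0$ be adapted, with $\E_nW_{n+1}\le W_n+a_n-b_n$. Then, almost surely on $\{\sum a_n<\infty\}$, $W_n$ converges to a finite limit and $\sum b_n<\infty$. Violations of the inequality can be added to $a_n$, so it suffices that it hold for all large $n$ along the sample path. Applied to partial sums, (T1) shows that a series of nonnegative terms converges wherever the series of their conditional expectations does.

\emph{(T2) Martingale strong law \cite[Theorem~2.18]{hall}.} Let $X_{n+1}$ be martingale differences and let $1<\gamma\le2$. Then $\sum_{k\le n}X_k=o(D_n)$ almost surely on the event where $D_n\to\infty$ and $\sum_nD_{n+1}^{-\gamma}\E_n|X_{n+1}|^\gamma<\infty$.

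We always have $\sum_nd_nD_{n+1}^{-\gamma}<\infty$, and the logits at $s$ change with probability at most $Nd_n$. Hence, for any bounded function $\phi$ of these logits, (T2) gives
\begin{align}
\sum_{k<n}\E_k\Delta\phi=o(D_n)\quad\text{almost surely on }\{D_n\to\infty\}.
\label{eq:slln}
\end{align}
Finally, $\chi$ denotes a smooth nonincreasing function that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

\subsection{Proof of Lemma~\ref{lem:moments}}
\label{app:moments}
\begin{proof}
(a) Let $g_{i,a}=\one\{a_{i,s}=a\}-\pi_a$ if $\by_i$ begins with $s$, and $g_{i,a}=0$ otherwise. Given the history, the vectors $g_i$ are independent with mean zero, $\E_ng_ig_i^\top=dF$ and $\E_n|g_{i,a}|\le2d\pi_a$. This gives \eqref{eq:basic} with
\begin{align*}
q_a=\frac1N\sum_i\E_n\bigl[M_i\hat A_i\mid\by_i\text{ begins with }sa\bigr].
\end{align*}
Deleting $M_i$ changes $q_a$ by $O(r)$. If the other responses have $k$ successes, switching $R_i$ from $0$ to $1$ raises $\hat A_i$ by
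\begin{align*}
w\Bigl(\frac{k+1}N\Bigr)\frac{N-k-1}N+w\Bigl(\frac kN\Bigr)\frac kN\ge\frac12\min_{0<l<N}w\Bigl(\frac lN\Bigr).
\end{align*}
Since $k$ is independent of $(\by_i,R_i)$, the stated form of $q_a$ follows.

(b) Realize $R_i=\one\{U_i\le p(\by_i)\}$ with independent uniform variables $U_i$, and put $R_i^*=\one\{U_i\le p^*\}$. The advantages $\hat A_i^*$ computed from $R^*$ are independent of the responses. Therefore $\xi=\eta\sum_i\hat A_i^*g_i$ satisfies $\E_n\xi\xi^\top=\tau F$.

Let $\mathcal E=\{R\ne R^*\}$. Given that $\by_i$ begins with $sa'$ for some $a'\in S$, this event has probability at most $Ne_n$. For $a\in S$ it follows that
\begin{align*}
\E_n|\Delta z_a-\xi_a|\le C\eta\sum_i\E_n\bigl[|g_{i,a}|(1-M_i+\one_{\mathcal E})\bigr]\le C\eta d\pi_a\bigl(r+e_n+\pi(S^c)\bigr),
\end{align*}
which proves \eqref{eq:couple}.

For a selector, the same coupling and $\E^*\hat A_1=0$ give $q_a=r\mu h_a+O(e_n)$ for $a\in S$. For a general rule, let $r\delta_i$ be the conditional detachment probability. The same identity then holds with
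\begin{align*}
h_a=-\frac1{N\mu}\sum_i\E_n\bigl[\delta_i\hat A_i^*\mid\by_i\text{ begins with }sa\bigr]\in[-1,1].
\end{align*}
In both cases $\langle q\rangle=r\mu\langle h\rangle+O(e_n)$. Since $N\eta d\,r\mu=\tau\kappa$ and $e_n\le\eta^2$, we obtain \eqref{eq:dz}.

By \eqref{eq:couple}, $\E_n(\Delta z_a)^2=\tau\pi_a(1-\pi_a+O(\bar r))$. Now expand $\Delta u_a=u_a(e^{-\Delta z_a}-1)$ to second order. Using $u_a\pi_a=1/Z$ and $\E_n|\Delta z_a|^3\le C\eta\tau\pi_a$ gives \eqref{eq:du}.
\end{proof}

We record the following consequences of \eqref{eq:basic}, valid for every token at every step:
\begin{align}
|\Delta u_a|\le C\eta u_a,\qquad \E_n|\Delta u_a|\le\frac{C\eta d}Z,\qquad \E_n\Delta u_a=\frac{N\eta d}Z\bigl(\langle q\rangle-q_a+O(\eta)\bigr).
\label{eq:ubasic}
\end{align}

\subsection{Proof of Lemma~\ref{lem:elim}}
\label{app:elim}
\begin{proof}
We show by backward induction over optimal prefixes that $V_n(s)\to p^*$ almost surely on $\Omega_s=\{D_n(s)\to\infty\}$. This is trivial for complete responses. Fix a shorter optimal prefix and put $\Sigma_n=\sum_{k<n}d_k/Z_k$, where $Z_k$ is the value of $Z$ at step $k$.

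\emph{Step 1: every token is explored.}
If $\Sigma_n$ is bounded, then every $u_a$ converges, by \eqref{eq:ubasic} and (T1). The limits are positive because $\prod_au_a=1$. So $Z$ is bounded, and therefore so is $D_n$. Thus $\Sigma_n\to\infty$ on $\Omega_s$.

If $\sum_nd\pi_a<\infty$ for some token $a$, then $z_a$ converges by \eqref{eq:basic}, and $\Sigma_n=\sum_{k<n}d\pi_au_a$ is bounded. Hence $\Omega_s\subset\Omega_{sa}$ for all $a$, up to a null set.

By induction, $V_n(sa)\to p^*$ on $\Omega_s$ for all $a\in S$. If $S=\Acal$, the induction step is complete. Otherwise, $V_n(sb)\le p^*-c$ for $b\notin S$. By Lemma~\ref{lem:moments}(a) and \eqref{eq:ubasic}, on $\Omega_s$ and for all large $n$,
\begin{align}
q_a-q_b\ge c,\qquad \E_n\Delta(u_b-u_a)\ge c\eta\,\Delta\Sigma_n\qquad(a\in S,\ b\notin S).
\label{eq:gap}
\end{align}

\emph{Step 2: all suboptimal logits become low at the same time.}
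Let $G^a$ be the martingale part of $u_a$, and let $n_t=\inf\{n:\Sigma_n\ge t\}$ for integers $t$. The increments of $\Sigma_n$ are at most $1$. For $k<t$, \eqref{eq:ubasic} gives
\begin{align*}
\E_k\sup_{k\le n\le n_t}u_a(n)\le u_a(k)+C\eta(t+1).
\end{align*}
Since $\E_n(\Delta u_a)^2\le C\eta^2u_a\Delta\Sigma_n$, we get
\begin{align*}
\E_k\bigl(G^a_{n_t}-G^a_k\bigr)^2\le C\eta^2(t+1)\bigl(u_a(k)+C\eta(t+1)\bigr).
\end{align*}
If $n_t=\infty$, then $G^a_{n_t}$ is read as the limit of the stopped martingale. By Fatou's lemma, $\Xi=\liminf_tt^{-2}\sum_a(G^a_{n_t})^2$ satisfies $\E_k\Xi\le C\eta^3$ for every $k$. Letting $k\to\infty$ shows that $\Xi\le C\eta^3$ almost surely.

On $\Omega_s$, by \eqref{eq:gap}, there are therefore infinitely many $t$ for which
\begin{align*}
u_b(n_t)\ge(c\eta-C\eta^{3/2})t-C_0\qquad\text{for all }b\notin S,
\end{align*}
with a finite random $C_0$. So $P=\sum_{b\notin S}e^{z_b}$ has $\liminf_nP=0$.

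\emph{Step 3: they stay low.}
We have $\pi(S^c)\le P$. By \eqref{eq:gap}, there is a constant $c_0>0$ such that, for large $n$, $P\le c_0$ implies $\E_n\Delta z_b\le-c\eta d\pi_b$ for all $b\notin S$. Since $\E_n(\Delta z_b)^2\le C\eta^2d\pi_b$, it then also implies $\E_n\Delta P\le0$. Thus $\min(P,c_0)$ eventually satisfies the supermartingale inequality, and it converges by (T1). By Step 2 the limit is zero. This proves $z_b\to-\infty$, \eqref{eq:dead} and $V_n(s)\to p^*$ on $\Omega_s$.

At the empty prefix, $D_n=n$. By Step 1, every optimal prefix therefore has $\Pr(\Omega_s)=1$, and all the claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:persist}}
\label{app:persist}
\begin{proof}
Constants may depend on $\Glo$, which is positive by hypothesis. Taking $|I|=1$ shows that $\Glo\le2$, so $\kappa\ge1/2$. Fix an optimal prefix. By Lemma~\ref{lem:elim}, all large $n$ are settled, and we may assume $m\ge2$.

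\emph{Step 1: suboptimal tokens become rarer than every optimal token.}
We claim that almost surely
\begin{align}
\pi(S^c)\big/\min_{a\in S}\pi_a\to0.
\label{eq:separate}
\end{align}
Assume $S\ne\Acal$. Let $\varphi(x)=x\log x-x+2\ge1$ and
\begin{align*}
f=\min_{t>-\min_Su_a}\ \sum_{a\in S}\varphi(u_a+t).
\end{align*}
At the minimizer, the numbers $v_a=u_a+t$ satisfy $\sum_S\log v_a=0$. For large $n$, Lemma~\ref{lem:elim} gives $\prod_Su_a\le1$, so $t\ge0$. Put $L=\log\max_Sv_a\ge0$. Then $|\log v_a|\le KL$, and $f$ lies between two constant multiples of $(1+L)e^L$.

The next value of $f$ is at most $\tilde f=\sum_S\varphi(v_a+\Delta u_a)$. Since $v_a\ge u_a$, \eqref{eq:ubasic} gives
\begin{align}
\tilde f-f=\sum_S(\log v_a)\,\Delta u_a+O\Bigl(\eta\sum_S|\Delta u_a|\Bigr).
\label{eq:ftaylor}
\end{align}
Insert \eqref{eq:du}. The terms that do not depend on $a$ cancel, so with $k_a=\kappa h_a+\pi_a/2$,
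\begin{align*}
\E_n(\tilde f-f)\le\frac\tau Z\Bigl[-\sum_Sk_a\log v_a+C+C\bar rL\Bigr].
\end{align*}

Label $S$ so that $v_1\le\dots\le v_m$. Put $\ell_i=\log(v_{i+1}/v_i)$ and $I_i=\{1,\dots,i\}$. Summation by parts gives
\begin{align*}
\sum_Sk_a\log v_a=\sum_{i=1}^{m-1}\ell_i\,\frac{i(m-i)}m\,\bigl(\bar k_{S\setminus I_i}-\bar k_{I_i}\bigr).
\end{align*}
The last factor is always at least $-C\kappa$. Since $t\ge0$, we have $u_{i+1}/u_i\ge e^{\ell_i}$. So if $\ell_i$ exceeds a suitable constant, then $\pi(I_i)\ge1-\epsilon$, and the last factor is at least $(\kappa\Glo-\frac12)/i\ge c\kappa$. Because $\sum_i\ell_i\ge L$, we conclude that
\begin{align*}
\E_n(\tilde f-f)\le\frac{\kappa\tau}Z(C-cL).
\end{align*}
By \eqref{eq:ftaylor} and \eqref{eq:ubasic}, we also have $|\tilde f-f|\le C\eta f$ and $\E_n(\tilde f-f)^2\le C\tau f(1+L)/Z$. Therefore, for a constant $\gamma>1$ close enough to $1$,
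\begin{align*}
\E_n\tilde f^{\gamma^2}-f^{\gamma^2}\le\gamma^2f^{\gamma^2-1}\frac{\kappa\tau}Z\bigl[C-cL+C(\gamma^2-1)(1+L)\bigr]\le\frac{C\kappa\tau}Z.
\end{align*}
The last inequality holds because the bracket is negative unless $L$, and hence $f$, is bounded by a constant.

Now let $b\notin S$. By \eqref{eq:dead}, for all large $n$,
\begin{align*}
\E_ne^{\theta\Delta z_b}-1\le-c\theta\eta d\pi_b\qquad(0<\theta\le2).
\end{align*}
Apply (T1) to $u_b^{1-\gamma}$, using $\theta=\gamma-1$. This gives $\sum_nd\,u_b^{-\gamma}/Z<\infty$. Next, using $\theta=\gamma$ and $|\tilde f^{\gamma^2}-f^{\gamma^2}|\le C\eta f^{\gamma^2}$,
\begin{align*}
\E_n\bigl[\tilde f^{\gamma^2}e^{\gamma\Delta z_b}\bigr]\le f^{\gamma^2}+\frac{C\kappa\tau}Z+f^{\gamma^2}(C\eta-c)\,\eta d\pi_b\le f^{\gamma^2}+\frac{C\kappa\tau}Z.
\end{align*}
Multiply by $u_b^{-\gamma}$ and apply (T1) again. It follows that $f^{\gamma^2}u_b^{-\gamma}$ is almost surely bounded. Since $u_b\to\infty$ and $\max_Su_a\le Cf$, we get $\max_Su_a/u_b\to0$, which is \eqref{eq:separate}.

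From now on, $n$ is so large that the step is settled and $\pi(S^c)\le\eta^2\min_S\pi_a$.

\emph{Step 2: a barrier function for each face.}
Fix a nonempty $I\subsetneq S$. Put $j=|I|$, $B=S\setminus I$ and
\begin{align*}
U=\frac1j\sum_{a\in I}u_a,\qquad\lambda=U\sum_{a\in B}e^{z_a},\qquad x=\pi(B)=\frac\lambda{UZ}\le\lambda.
\end{align*}
For $b\in B$ and $a\in B$, let $\beta_a=\one\{a=b\}+1/j$. Define
\begin{align*}
Y_b=\bar z_I-z_b,\qquad\Lambda_b=U\sum_{a\in B}\beta_ae^{z_a},\qquad X_b=Y_b-\Lambda_b,\qquad X=\min_{b\in B}X_b.
\end{align*}
Then $\lambda/K\le\Lambda_b\le2\lambda$, and the minimum is attained at the most likely token of $B$. The role of $\Lambda_b$ is to replace $\langle h\rangle$ by $\bar h_I$ in the drift of $Y_b$. With $\phi_\gamma=xe^{\gamma X}$, we claim that there is a constant $\gamma_0\in(1,1+1/K]$ such that
\begin{align}
\E_n\Delta e^{\gamma X}\le\kappa\tau\,(C-c\,\phi_\gamma)\qquad(1\le\gamma\le\gamma_0).
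\label{eq:barrier}
\end{align}

The logit sum is conserved, so
\begin{align*}
\Delta Y_b=-\sum_{a\in B}\beta_a\Delta z_a-\frac1j\sum_{a\notin S}\Delta z_a.
\end{align*}
The second sum has expected modulus at most $C\eta\tau x$. By \eqref{eq:couple} and \eqref{eq:dz},
\begin{align*}
\E_n\Delta Y_b=-\kappa\tau\sum_B\beta_a\pi_a(h_a-\langle h\rangle)+O(\bar r\tau x),\qquad
\E_n(\Delta Y_b)^2\le\tau\sum_B\beta_a^2\pi_a+C\bar r\tau x.
\end{align*}
Next,
\begin{align*}
\Delta\Lambda_b=\sum_B\beta_a\bigl[e^{z_a}\Delta U+U\Delta e^{z_a}+\Delta U\,\Delta e^{z_a}\bigr].
\end{align*}
By \eqref{eq:basic}, \eqref{eq:dz} and $|\Delta U|\le C\eta U$, the last two terms contribute $O(\kappa\tau x\lambda)$ in expectation. For the first term, use \eqref{eq:du} and $\pi(I)\ge1-2\lambda$. This gives
\begin{align*}
\E_n\Delta\Lambda_b=\tau\sum_B\beta_a\pi_a\Bigl[\frac12-\frac1{2j}-\kappa(\bar h_I-\langle h\rangle)\Bigr]+O\bigl(\kappa\tau x(\bar r+\lambda)\bigr).
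\end{align*}
Also $|\Delta\Lambda_b|\le C\lambda(|\Delta U|/U+\sum_B|\Delta z_a|)$. Hence $|\Delta\Lambda_b|\le C\eta\lambda$ and $\E_n|\Delta\Lambda_b|\le C\eta dx(1+\lambda)$. Combining these estimates, for every $b\in B$,
\begin{gather}
|\Delta X_b|\le C\eta(1+\lambda),\qquad\E_n|\Delta X_b|\le C\eta dx(1+\lambda),\label{eq:Xsize}\\
\E_n\Delta X_b=-\tau\sum_B\beta_a\pi_a\Bigl[\kappa(h_a-\bar h_I)+\frac12-\frac1{2j}\Bigr]+O\bigl(\kappa\tau x(\bar r+\lambda)\bigr),\label{eq:Xmean}\\
\E_n(\Delta X_b)^2\le\tau\sum_B\beta_a^2\pi_a+C\tau x(\bar r+\lambda+\lambda^2).\label{eq:Xvar}
\end{gather}

Let $b$ be the current minimizer, so that $\Delta X\le\Delta X_b$. Suppose first that $\lambda\le\epsilon/2$. Expand the exponential to second order and use $\beta_a\le1+1/j$. For $1\le\gamma\le2$ this gives
\begin{align*}
\E_ne^{\gamma\Delta X_b}-1\le-\gamma\tau\sum_B\beta_a\pi_a\Bigl[\kappa(h_a-\bar h_I)-\frac1j-(\gamma-1)\Bigr]+C\kappa\tau x(\bar r+\lambda).
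\end{align*}
Here $\pi(I)\ge1-\epsilon$, so the hypothesis $\kappa\Glo\ge1+\epsilon$ yields
\begin{align*}
\kappa(h_a-\bar h_I)-\frac1j\ge\frac{\kappa\Glo-1}j\ge c\kappa.
\end{align*}
Choose constants $\gamma_0-1$ and $\lambda_0$ small enough. For $\lambda\le\lambda_0$ we then have $\E_n\Delta e^{\gamma X}\le-c\kappa\tau\phi_\gamma$.

Suppose next that $\lambda>\lambda_0$. Put $\ell=\bar z_I+\log U$, which is nonnegative by Jensen's inequality. We have
\begin{align*}
\ell\le\bar z_I-\min_Iz_a\le K(\max_Iz_a-\bar z_I),\qquad\text{so}\qquad\log(UZ)\ge\ell+\max_Iz_a-\bar z_I\ge\gamma_0\ell.
\end{align*}
Since $e^{z_b}\ge\lambda/(KU)$, we also have $X\le\ell+\log(K/\lambda)-\lambda/K$. As $x=\lambda/(UZ)$, it follows that
\begin{align}
\phi_\gamma\le Ce^{-\lambda/K}\qquad(\lambda>\lambda_0,\ 1\le\gamma\le\gamma_0).
\label{eq:far}
\end{align}
By \eqref{eq:Xsize}--\eqref{eq:far},
\begin{align*}
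\E_n\Delta e^{\gamma X}\le C\kappa\tau\,\phi_\gamma(1+\lambda)^2e^{C\eta\lambda}\le C\kappa\tau.
\end{align*}
Since $\phi_\gamma$ is bounded in this case, \eqref{eq:barrier} is proved.

\emph{Step 3: time averages.}
Take $\gamma=\sqrt{\gamma_0}$ and $W=e^{\gamma X}$. Use \eqref{eq:barrier} with exponent $\gamma_0$, and apply (T1) to $(W_n/D_n)^\gamma$. This gives $\sum_nd\,\phi_{\gamma_0}D_{n+1}^{-\gamma}<\infty$. By \eqref{eq:Xsize}, \eqref{eq:far} and $|\Delta X|\le\max_b|\Delta X_b|$,
\begin{align*}
\E_n|\Delta W|^\gamma\le Cd\,\phi_{\gamma_0}(1+\lambda)^2e^{C\eta\lambda}\le Cd(1+\phi_{\gamma_0}).
\end{align*}
By (T2), the martingale part of $W$ is therefore $o(D_n)$. Sum \eqref{eq:barrier} with exponent $\gamma$ and use $W\ge0$. The factor $\kappa N\sigma^2\eta^2$ cancels, leaving
\begin{align}
\limsup_n\nu_n^s(\phi_\gamma)\le C.
\label{eq:avg}
\end{align}

\emph{Step 4: combining the faces.}
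Let $\Phi$ be $1$ plus the sum of $\phi_\gamma$ over all nonempty $I\subsetneq S$. Label $S$ so that $\pi_1\ge\dots\ge\pi_m$. Then $\pi_1\ge1/(2K)$. Take $I=\{1,\dots,j\}$, so that $x\le K\pi_{j+1}$.

If $x\le\pi_j$, then $\lambda\le x/\pi_j\le1$ and $X\ge\log(\pi_j/x)-2$. Hence $\Phi\ge c\,\pi_j^\gamma x^{1-\gamma}$, and so
\begin{align*}
\pi_{j+1}\ge c\,(\pi_j^\gamma/\Phi)^{1/(\gamma-1)}.
\end{align*}
If $x>\pi_j$, the same bound is immediate. Iterating over $j$ gives $\pi_m^{-\zeta}\le C\Phi$ for a constant $\zeta>0$. Together with \eqref{eq:avg}, this proves \eqref{eq:persist}.

By Jensen's inequality, $\liminf_nD_n(sa)/D_n(s)\ge C^{-1/\zeta}$ for $a\in S(s)$. Multiplying along an optimal response gives \eqref{eq:freq}. If there are two optimal responses, some optimal prefix has $m(s)\ge2$. At that prefix, \eqref{eq:persist} and Markov's inequality give $\liminf_n\nu_n^s(\Hcal)>0$. The last claim follows from \eqref{eq:chain}.
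\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}
\label{app:collapse}
\begin{proof}
By Lemma~\ref{lem:elim}, every weak limit point $\nu$ of $(\nu_n^s)$ is carried by distributions supported in $S$. Fix $E\subset S$ with $|E|=j+1\ge2$. We show that $\nu$ gives no mass to the distributions whose support is exactly $E$. Then $\nu$ is carried by point masses, and $\nu(\Hcal)=0$.

Fix $b\in E$ and put $I=E\setminus\{b\}$. Under either hypothesis,
\begin{align}
\kappa(h_b-\bar h_I)\le(1-\epsilon)/j\qquad\text{whenever }\pi(I)\ge1-\epsilon.
\label{eq:weak}
\end{align}
For $a\in E$, define
\begin{align*}
v_a=e^{\bar z_E}u_a,\qquad\hat Z=e^{-\bar z_E}Z,\qquad Y=v_b-\bar v_I+\tfrac12.
\end{align*}
Then $\prod_Ev_a=1$, $\pi_a=1/(v_a\hat Z)$ and $\hat Z\ge\max(1,v_b^{1/j})$. If $Y>0$, then $v_b\ge\frac12$, since otherwise $\bar v_I\ge v_b^{-1/j}>1$. Consequently $\bar v_I\le2v_b$ as well.

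\emph{Step 1: a function with positive drift.}
Consider a settled step with $Y>0$ and $\pi(E^c)\le\eta$. For now, hold $\bar z_E$ fixed when computing increments, so that $\Delta v_a=v_a(e^{-\Delta z_a}-1)$. Then $|\Delta Y|\le C\eta v_b$, and \eqref{eq:du} gives
\begin{align*}
\E_n\Delta Y=\frac\tau{\hat Z}\Bigl[-\kappa(h_b-\bar h_I)+\frac{\pi(I)}{2j}-\frac{\pi_b}2+O(\bar r)\Bigr].
\end{align*}
Let $Y^*=-v_b\xi_b+j^{-1}\sum_Iv_a\xi_a$. Its coefficients have mean zero under $\pi$, so $\E_n(Y^*)^2=\tau(v_b+\bar v_I/j)/\hat Z$. Moreover $|Y^*|\le C\eta v_b$, and $\E_n|\Delta Y-Y^*|\le C\bar r\eta d/\hat Z$ by \eqref{eq:basic} and \eqref{eq:couple}. Hence
\begin{align*}
\E_n(\Delta Y)^2\ge(1-C\bar r)\,\tau v_b/\hat Z.
\end{align*}

Let $\alpha_0=12(\kappa+1)$, and note that $\alpha_0\eta\le C\bar r$. For a large constant $y_0$, define the convex $C^1$ function
\begin{align*}
\Psi(y)=\int_0^{y_+}\min\bigl(t^{\alpha_0},\ y_0^{\alpha_0-1/j}t^{1/j}\bigr)\,dt.
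\end{align*}
Set $\alpha=\alpha_0$ if $v_b\le y_0/4$, in which case $Y+|\Delta Y|\le y_0$. Set $\alpha=1/j$ otherwise. In both cases $\Psi'(t)/t^\alpha$ is nondecreasing on the positive part of the segment from $Y$ to $Y+\Delta Y$. For all real $x$,
\begin{align*}
\bigl|(1+x)_+^\alpha-1\bigr|\ge\frac{\alpha|x|}{1+\alpha_0|x|}.
\end{align*}
For $x>0$ this follows from $\log(1+x)\ge x/(1+x)$, and for $x<0$ from $(1+x)_+^\alpha\le e^{\alpha x}\le1/(1+\alpha|x|)$. Integrating along the segment gives
\begin{align*}
\Psi(Y+\Delta Y)-\Psi(Y)\ge\Psi'(Y)\Bigl[\Delta Y+\frac\alpha2\,\frac{(\Delta Y)^2}{Y+\alpha_0|\Delta Y|}\Bigr].
\end{align*}
Therefore $\E_n\Delta\Psi(Y)$ is at least $\tau\Psi'(Y)/\hat Z$ times
\begin{align*}
-\kappa(h_b-\bar h_I)+\frac{\pi(I)}{2j}-\frac{\pi_b}2-C\bar r+\frac\alpha2\cdot\frac{(1-C\bar r)v_b}{(1+C\bar r)v_b+\frac12}.
\end{align*}
If $v_b\le y_0/4$, this is at least $-2\kappa-1+\alpha_0/6=1$. Otherwise $\pi_b\le4/y_0$, so \eqref{eq:weak} applies, and the expression is at least $\epsilon/j-C(\bar r+1/y_0)$. Choosing $y_0$ large, we obtain in both cases
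\begin{align}
\E_n\Delta\Psi(Y)\ge c\,\tau\,\Psi'(Y)/\hat Z.
\label{eq:sub}
\end{align}

\emph{Step 2: truncation.}
From here on, $\eta$ and $r$ are fixed, and primed constants may depend on them. For an integer $L\ge1$, let
\begin{align*}
\phi=\Psi(Y)\,\chi_1,\qquad\chi_1=\chi(L^{-1}\log v_b).
\end{align*}
If $Y\le0$, then $\Delta\phi\ge0$. If $Y>0$, write $\Delta\phi=\chi_1\Delta\Psi+\Psi(Y+\Delta Y)\Delta\chi_1$. The expected modulus of the second term is at most
\begin{align*}
\frac{C'd\,v_b^{1+1/j}\pi_b}L=\frac{C'd\,v_b^{1/j}}{L\hat Z}\le\frac{C'd}L.
\end{align*}

We now allow $\bar z_E$ to move. This multiplies the new vector $v$ by $e^{\Delta\bar z_E}$. By conservation of the logit sum, $\E_n|\Delta\bar z_E|\le Cd\,\pi(E^c)$. All coordinates of $v$ are bounded on the support of $\phi$, so the effect on $\E_n\Delta\phi$ is at most $C'_Ld\,\pi(E^c)$, where $C'_L$ may also depend on $L$.

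To localize near the face, take an integer $L_2\ge\log(1/\eta)$ and put
\begin{align*}
\chi_2=\chi\bigl(3+L_2^{-1}\log\pi(E^c)\bigr),
\end{align*}
with $\chi_2=1$ when $\pi(E^c)=0$. This cutoff vanishes unless $\pi(E^c)\le e^{-L_2}$, and $\E_n|\Delta\chi_2|\le Cd/L_2$. By \eqref{eq:sub}, at every settled step the bounded function $\phi\chi_2$ satisfies
\begin{align*}
\E_n\Delta(\phi\chi_2)\ge d\Bigl[c'G-\frac{C'}L-\frac{C'_L}{L_2}\Bigr],\qquad G=\frac{\chi_1\chi_2\Psi'(Y)}{\hat Z}.
\end{align*}

\emph{Step 3: passage to the limit.}
The factor $\chi_1\chi_2\Psi'(Y)$ is bounded, and $1/\hat Z$ is the geometric mean of $(\pi_a)_{a\in E}$. So $G$ extends continuously to the closed simplex. By \eqref{eq:slln}, almost surely every limit point satisfies
\begin{align*}
c'\nu(G)\le\frac{C'}L+\frac{C'_L}{L_2}\qquad\text{for all admissible }L,L_2.
\end{align*}
On distributions with support $E$ we have $\chi_2=1$. Let $L_2\to\infty$ and then $L\to\infty$. It follows that $\nu$ gives no mass to the distributions with support $E$ and $Y>0$. Every distribution with support $E$ has $Y>0$ when $b$ is its least likely token in $E$. Taking the union over $b$ proves the first assertion.

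For the second, use \eqref{eq:chain}. By Lemma~\ref{lem:elim}, $d_n(s)\to0$ at prefixes that are not optimal, and the entropy tends to zero at optimal prefixes with $m(s)=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dirichlet}}
\label{app:dirichlet}
\begin{proof}
For the selector \eqref{eq:prop}, $h_a=\|\pi\|_2^2-\pi_a$. Hence
\begin{align*}
\Gamma(\pi,I,b)=\pi(I)-|I|\pi_b\in[1-K\epsilon,\,1].
\end{align*}
With $\epsilon$ small, Theorem~\ref{thm:collapse} applies if $\kappa<1$, and Theorem~\ref{thm:persist} applies if $\kappa>1$. It remains to identify the law when $\kappa>1$ and $m\ge2$.

\emph{Step 1: the limiting equation.}
Identify the open simplex over $S$ with $\mathbb R^S$ modulo constant vectors, by the softmax map. On this space define
\begin{align*}
\Lcal\phi=\frac12\sum_{a,b\in S}F_{ab}\,\partial_a\partial_b\phi-\kappa\,(F\pi)\cdot\nabla\phi,
\end{align*}
where $\pi$ and $F$ are computed from the logits in $S$ alone. At settled steps, these differ from the true values by $O(\eta^2)$. For $\phi\in C_c^\infty$, Lemma~\ref{lem:moments}(b) and Taylor's formula give $\E_n\Delta\phi=\tau[\Lcal\phi+O_\phi(\eta)]$.

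Fix a countable $C^2$-dense family in $C_c^\infty$. By Lemma~\ref{lem:elim}, \eqref{eq:persist} and \eqref{eq:slln}, almost surely every limit point $\nu$ of $(\nu_n^s)$ is carried by the simplex over $S$ and satisfies
\begin{align*}
\max_{a\in S}\nu(\pi_a^{-\zeta})\le C,\qquad|\nu(\Lcal\phi)|\le C_\phi\,\eta\quad\text{for all $\phi$ in the family}.
\end{align*}
These conditions define a deterministic set $\mathcal M_\eta$ of probability measures. By the first condition, the sets $\mathcal M_\eta$ are uniformly tight on the open simplex. Any limit of their members as $\eta\to0$ is a probability measure $\nu$ with $\nu(\Lcal\phi)=0$ for all $\phi\in C_c^\infty$. It suffices to show that this forces $\nu=\mathrm{Dir}_s$, since then $\sup_{\nu\in\mathcal M_\eta}|\nu(f)-\mathrm{Dir}_s(f)|\to0$.

\emph{Step 2: divergence form.}
From $\partial_b\pi_a=F_{ab}$ we get
\begin{align*}
\sum_b\partial_bF_{ab}=\pi_a(1-\pi_a)-\pi_a(\pi_a-\|\pi\|_2^2)-\pi_a(1-\|\pi\|_2^2)=-2(F\pi)_a.
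\end{align*}
The function $\rho=\prod_S\pi_a^\vartheta$ satisfies $F\nabla\log\rho=-m\vartheta F\pi=-2(\kappa-1)F\pi$. Hence
\begin{align*}
\Lcal\phi=\frac1{2\rho}\operatorname{div}(\rho F\nabla\phi).
\end{align*}
The softmax map sends Lebesgue measure $dz$ to a multiple of $\prod_S\pi_a^{-1}\,d\pi$. So $\rho\,dz$ is a multiple of $\mathrm{Dir}_s$.

\emph{Step 3: uniqueness.}
The operator $\Lcal$ is elliptic, with smooth bounded coefficients. By elliptic regularity, $\nu=g\rho\,dz$ for a smooth $g\ge0$ with $\Lcal g=0$. Let $\varphi(t)=\sqrt{1+t^2}-1$, so that $0\le\varphi(g)\le g$ and $\varphi''>0$. With $\chi_L(z)=\chi(|z|/L)$ and $L\ge1$, integration by parts gives
\begin{align*}
\frac12\int\chi_L\,\varphi''(g)\,\nabla g^\top F\nabla g\;\rho\,dz=\int\varphi(g)\,(\Lcal\chi_L)\,\rho\,dz\le\frac CL.
\end{align*}
Letting $L\to\infty$ shows that $g$ is constant.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:clipcov}}
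\label{app:clipcov}
\begin{proof}
We may decrease $\epsilon$. Let $\pi(I)\ge1-\epsilon$ and $b\notin I$. Then $\log\pi_b+\Hcal(\pi)\le\log(K\epsilon)$. The advantage takes finitely many values, so for small $\epsilon$ we have $h_b=1$ if $\whi=\infty$, and $h_b=0$ if $\whi<\infty$.

A most likely token $a^*$ lies in $I$. It satisfies $\log\pi_{a^*}+\Hcal(\pi)>0$, because $\pi$ is not uniform. So $h_{a^*}\le0$, and $h_{a^*}=-1$ when $\wlo=0$ and $\whi=\infty$. If $|I|=1$ and $\wlo>0$, then $h_{a^*}=0$ for small $\epsilon$, because $\Hcal(\pi)$ is close to zero.

Since every $h_a\le1$, we obtain $\Glo=\Ghi_2=1$ in item 1, $\Glo=\Ghi_2=2$ in item 2, and $\Ghi_2=0$ in item 4. These items now follow from Theorems~\ref{thm:persist} and~\ref{thm:collapse}. Item 3 is the second case of Theorem~\ref{thm:collapse} with $m=2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}
\label{app:exact}
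\begin{proof}
Every term of $\Delta z_3$ in \eqref{eq:update} is nonpositive, and each is kept with conditional probability at least $1/2$. The computation in Lemma~\ref{lem:moments}(a), applied to the undetached update, therefore gives
\begin{align}
-\E_n\Delta e^{z_3}\ge c\,\eta\,e^{z_3}\pi_3(1-\pi_3).
\label{eq:exactdrift}
\end{align}
No update occurs unless the group contains token $3$, so $\E_n|\Delta z_2|\le C\eta\pi_2\pi_3$. Also $\pi_2=\pi_1e^{z_2-z_1}\le(1-\pi_3)e^{2z_2+z_3}$. Hence
\begin{align*}
\E_n|\Delta z_2|\le-Ce^{2z_2}\,\E_n\Delta e^{z_3}.
\end{align*}
Stop when the total variation of $z_2$ first exceeds $1$. Summing the last inequality, the expected variation up to that time is at most $Ce^{2z_2(0)+z_3(0)}=C\pi_0(2)/\pi_0(1)$. By Markov's inequality, $z_2$ stays bounded with at least the stated probability.

By \eqref{eq:exactdrift} and (T1), $\sum_ne^{z_3}\pi_3(1-\pi_3)<\infty$ almost surely. So on the event that $z_2$ is bounded, the nonincreasing sequence $z_3$ tends to $-\infty$. Then $z_1=-z_2-z_3\to\infty$, and $\pi_n(1)\to1$.
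\end{proof}

\end{document}
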